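# A swapping proof for greedy metric matching with random arrivals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In every metric space, the greedy algorithm for online minimum-cost matching is known to be $n$-competitive when its $n$ requests arrive in uniformly random order. We give a short proof of this theorem that needs no induction, recurrence or rematching. By swapping two requests in the arrival order, it shows that the expected cost of each single request is at most the total cost of an optimal matching.

*Keywords:* Online matching, Random order, Greedy algorithm, Random serial dictatorship

## 1. Introduction

An instance of online metric matching consists of a set $S$ of $n$ servers and a set $R$ of $n$ requests, located at not necessarily distinct points of a metric space $(X,d)$. The servers are known from the start, and the requests appear one at a time. Each request must be given a free server, permanently, before the next one appears. Its cost is its distance to that server. We write $\mathsf{OPT}$ for the least total cost of a perfect matching between $R$ and $S$.

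The greedy algorithm always picks a nearest free server. This is also what happens when the requests choose for themselves, as drivers do in a car park. If an adversary controls the arrival order, the total cost can be exponentially larger than $\mathsf{OPT}$ [5,6]. If the order is uniformly random, its expectation is at most $n\cdot\mathsf{OPT}$, that is, the algorithm is $n$-competitive. This is the main theorem of Gairing and Klimm [4, Theorem 1]. Caragiannis et al. [2] proved it earlier in the setting of mechanism design, where the algorithm is called random serial dictatorship.

Both proofs follow the loss caused by greedy choices as it compounds over the $n$ steps. This bookkeeping turns out to be unnecessary.

### 1.1. Our results

We reprove the theorem with the same factor $n$, for every metric space and every online rule for breaking ties. The proof gives the stronger statement that, in uniformly random order, *each request* has expected cost at most $\mathsf{OPT}$.

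We look only at the moment when a fixed request $r$ arrives. The distance to the servers that are free at this moment gives a lower bound on $\mathsf{OPT}$ with one term per request. The term of $r$ is its greedy cost. The term of any other request $q$ has nonnegative expectation, as one sees by swapping $q$ and $r$. No matching is modified, no smaller instance is considered, and the factor $n$ enters only when the bounds for the $n$ requests are added.

### 1.2. Related work

The simplest earlier proof that we know is the induction of Caragiannis et al. [2, Theorem 2 of the arXiv version]. They delete the first request and its nearest server, and repair an optimal matching by an exchange in order to bound the optimum of the remaining instance. They then apply the induction hypothesis and average over the first request. Their induction can also be adapted to single requests, so our contribution is the direct argument rather than the stronger statement. Gairing and Klimm [4] follow paths in an auxiliary graph formed from the greedy and the optimal matching. This bounds the expected cost of a step in terms of the costs of all earlier steps, and they solve the resulting recurrence.

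Anari et al. [1] analyzed a truncated version of the algorithm, which leaves the last requests unmatched. For a fractional relative of the algorithm, the probabilistic serial rule, Charikar et al. [3] likewise bound the growth of the cost in terms of $\mathsf{OPT}$ and the cost already incurred.

Both [2] and [4] also give lower bounds of about $n^{0.29}$ on the competitive ratio of the greedy algorithm in random order. These are separate results, and we do not revisit them. For general metrics, Charikar et al. [3] raised the lower bound to $\Omega(n/\sqrt{\log n})$, so the factor $n$ is nearly tight. Raghvendra [7] showed that a non-greedy algorithm attains the optimal ratio $\Theta(\log n)$ in this model.

Our two tools are classical. Inequality (2) below is the easy direction of Kantorovich–Rubinstein duality, see Villani [8], and we derive it in one line. Pairing permutations by a transposition is a standard symmetry argument. We are not aware of an earlier proof of the theorem that combines them in this way.

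## 2. Upper bound on the expected cost of the greedy algorithm

Let $\pi$ denote the arrival order, which is uniformly distributed over the $n!$ orderings of $R$. Let $s_\pi\colon R\to S$ be the greedy matching for the order $\pi$, and let $s^*\colon R\to S$ be an optimal matching.

Ties may be broken by any online rule. We use only that two orders with a common prefix produce the same assignments on that prefix. If the rule is randomized, fix its random bits, which are independent of $\pi$, and average over them at the end.

**Theorem 1.** *In any metric space, if the requests arrive in uniformly random order, the greedy algorithm satisfies*

$$\mathbb{E}\big[d(r,s_\pi(r))\big]\le \mathsf{OPT}\qquad\text{for every } r\in R.$$

*In particular, its expected total cost is at most $n\cdot\mathsf{OPT}$.*

**Proof.** Fix $r\in R$. Let $f_\pi(x)$ be the distance from $x\in X$ to the nearest server that is free when $r$ arrives in the order $\pi$, just before $r$ is served. By the triangle inequality,

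$$|f_\pi(x)-f_\pi(y)|\le d(x,y)\qquad\text{for all } x,y\in X. \tag{1}$$

For $q\in R$, put

$$\Delta_\pi(q)=f_\pi(q)-f_\pi(s_\pi(q)).$$

Both $s_\pi$ and $s^*$ use every server exactly once, so (1) gives

$$\sum_{q\in R}\Delta_\pi(q)=\sum_{q\in R}\big(f_\pi(q)-f_\pi(s^*(q))\big)\le \mathsf{OPT}. \tag{2}$$

Since $r$ takes a nearest free server, $\Delta_\pi(r)=d(r,s_\pi(r))$. It therefore suffices to show that $\mathbb{E}[\Delta_\pi(q)]\ge0$ for each $q\ne r$.

Pair each order $\pi$ in which $r$ precedes $q$ with the order $\pi'$ obtained by swapping $r$ and $q$. Then

$$\Delta_\pi(q)\;=\;f_\pi(q)\;=\;d(q,s_{\pi'}(q))\;\ge\;-\Delta_{\pi'}(q).$$

The first equality holds because, in $\pi$, the server $s_\pi(q)$ is still free when $r$ arrives. The second holds because $q$ finds in $\pi'$ the same free servers that $r$ finds in $\pi$, and takes a nearest one. The inequality is (1) for $f_{\pi'}$. Thus $\Delta_\pi(q)+\Delta_{\pi'}(q)\ge0$ for every pair. The pairs partition the $n!$ equally likely orders, so $\mathbb{E}[\Delta_\pi(q)]\ge0$. $\square$

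The bound for a single request is tight for every $n$, already on the line. Place servers at $0,3,4,\dots,n+1$ and requests at $1,3,4,\dots,n+1$. Then $\mathsf{OPT}=1$, and the request at $1$ has distance at least $1$ from every server.
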